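# A $K^{2/3}$ Barrier for Private Reinforcement Learning from Outcome Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Zhou proved an $\widetilde O(K^{3/5})$ regret bound for jointly differentially private reinforcement learning (RL) in deterministic MDPs with outcome rewards. Their bound uses a per-initial-state coverability $C'$, and they suggest that the rate extends to ordinary coverability $C$. We show that it does not when the value class may share parameters across layers. With constant coverability, logarithmic horizon and polynomially many value functions, every learner, private or not, can be forced to incur regret $\Omega(K^{2/3})$. Per-step rewards would permit $\widetilde O(\sqrt K)$. A second lower bound and a matching algorithm then determine the minimax regret under $(\varepsilon,\delta)$-joint privacy, up to horizon and logarithmic factors. It is $C^{1/3}K^{2/3}+\sqrt{CK/\varepsilon}$ under ordinary coverability and $\sqrt{C'K/\varepsilon}$ under per-initial-state coverability.

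## 1 Introduction

A language model trained by RL receives a prompt, produces a sequence of actions, and often gets only one reward for the whole sequence. A standard model for this is a deterministic Markov decision process (MDP) with a random initial state and an outcome reward. When each episode belongs to a different user, the learner should also protect that user's data from the others.

He and Zhou [8] gave the first guarantees for this problem with general function approximation under joint differential privacy (JDP). Over $K$ episodes, the privacy term in their regret bound is of order $(C'_{\mathsf{cov}}K)^{3/5}$. Here $C'_{\mathsf{cov}}$ is coverability computed separately for each initial state and then averaged. It gives no credit for states shared between prompts, and it can exceed ordinary coverability $C_{\mathsf{cov}}$ by a factor exponential in the horizon.

There is reason to expect that $C_{\mathsf{cov}}$ suffices. It controls regret under per-step rewards [16] and sample complexity under outcome rewards [4]. The concluding remarks of [8] suggest that the reference policy of [4] yields $K^{3/5}$ regret for general MDPs with outcome rewards. This leads to our question:

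> *What is the best private regret from outcome rewards, and which notion of coverability does it require?*

Our contributions are as follows.

1. **Outcome rewards change the regret exponent.** Even without privacy, the regret can be $\Omega(\min\{\sqrt{C'_{\mathsf{cov}}K},\,C_{\mathsf{cov}}^{1/3}K^{2/3}\})$, subject to the trivial cap $K$ (Theorem 1). Horizon $10$ and $C_{\mathsf{cov}}\le5$ already force $K^{8/13}$, which exceeds $K^{3/5}$.
2. **Privacy has a multiplicative cost.** Every JDP learner can be forced to incur $\Omega(\min\{K,\sqrt{C'_{\mathsf{cov}}K/\varepsilon}\})$, although JDP hides each user's own actions (Theorem 2).
3. **Both bounds are attained.** One algorithm matches them up to horizon and logarithmic factors (Theorem 3).

**Scope.** Our outcomes are noisy, as in [4] and as permitted by a footnote in [8]. Our value class is an arbitrary finite set of tuples $(f_1,\dots,f_H)$, as when one network serves all layers. Both [4] and [8] write their class as a product over layers. The deterministic-MDP proof in [8] never uses this, and the class in its experiment is not a product. Our upper bound covers both kinds of class. Our lower bounds use non-product classes, and we do not claim them for products.

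### 1.1 Related Work

**Outcome rewards.** Chen, Jia, Rakhlin and Xie [4] learn an $\alpha$-optimal policy from $\widetilde O(C_{\mathsf{cov}}H^3/\alpha^2)$ episodes. They also introduce $C'_{\mathsf{cov}}$ and obtain non-private $\sqrt{C'_{\mathsf{cov}}K}$ regret in deterministic MDPs. Their exponential separation from per-step rewards lies outside the low-coverability regime. Offline, under state-action coverage, outcome rewards cost only horizon factors [10, 14]. To our knowledge, no difference in the exponent of $K$ was known under coverability.

**Lower-bound techniques.** Costly revealing actions produce the exponent $2/3$ in partial monitoring [3] and in revealing POMDPs [5]. We obtain this trade-off in a fully observed, realizable and coverable MDP. The ingredients are the classical lamplighter graph and the inner-product test for equality. Hiding transitions in a state space too large to revisit is a familiar device; see, for example, [9].

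**Privacy.** Luu [13] shows that hidden actions amplify privacy under JDP. This makes private bandits cheaper than previously believed and refutes a lemma behind the RL lower bounds of [15]. Theorem 2 therefore needs an instance on which hiding does not help, after which we use coupling and group privacy as in [12].

Our algorithm takes the batched optimistic score from [8], the reference policy from [4], and secret exploration from [13]. Retiring a record once it has been used comes from [7, 11]. Refreshing a predictor by the sparse vector technique follows [2].

## 2 Preliminaries

### 2.1 RL with General Function Approximation

**MDPs.** An MDP has horizon $H$ and finite state and action sets at each layer. Its initial distribution $\rho$ is known. Its deterministic transitions and mean rewards $R_h\ge0$ are unknown. Every trajectory $\tau$ has $R(\tau):=\sum_hR_h(s_h,a_h)\le1$. We write $Q^\star,V^\star$ for the optimal value functions, $J(\pi)=\mathbb E_\pi R(\tau)$, and $J^\star=\max_\pi J(\pi)$.

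**Online RL.** In episode $k$ the learner observes a trajectory $\tau^k$ and an outcome $r^k\in[0,1]$ with conditional mean $R(\tau^k)$. Its actions may be randomized and may depend on the entire history. We set
$$\mathsf{Reg}=\sum_{k=1}^K\big(V_1^\star(s_1^k)-R(\tau^k)\big),$$
whose expectation is the usual expected regret.

**General function approximation.** The learner knows a finite set $\mathcal F$ of tuples $f=(f_1,\dots,f_H)$ with values in $[0,1]$, and $Q^\star\in\mathcal F$. Put $f_h(s)=\max_af_h(s,a)$, $f_{H+1}=0$, and $\bar f=\mathbb E_{s\sim\rho}f_1(s)$. Let $\pi_f$ be the greedy policy, with fixed tie-breaking, and let $d_h^{\pi}$ denote occupancy measures.

**Definition 1 (Coverability [16, 4]).** Let
$$C_{\mathsf{cov}}=\max_h\sum_{s,a}\max_{f\in\mathcal F}d_h^{\pi_f}(s,a).$$
Equivalently, it is the least $C$ for which there are distributions $\mu_h$ with $d_h^{\pi_f}\le C\mu_h$ for all $f,h$. Let $C_{\mathsf{cov}}(s_1)$ be the same quantity with the initial state fixed at $s_1$, and let $C'_{\mathsf{cov}}=\mathbb E_{s_1\sim\rho}C_{\mathsf{cov}}(s_1)$.

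Thus $C_{\mathsf{cov}}(s_1)$ is the largest number of state-action pairs in one layer that greedy policies reach from $s_1$, and $C_{\mathsf{cov}}\le C'_{\mathsf{cov}}$.

A *problem* is a family of MDPs with common spaces, $\rho$ and $\mathcal F$. A coverability bound for a problem applies to each of its MDPs. The symbols $\lesssim,\gtrsim$ hide absolute constants.

### 2.2 Differential Privacy in RL

As in [15], a user is a tree. It specifies an initial state, the state after each action sequence, and an outcome at each leaf. Regret is measured on users drawn independently from the MDP, while privacy must hold for arbitrary trees.

**Definition 2 (JDP).** Let $\mathcal M_{-k}$ consist of the actions outside episode $k$ and the final policy. A learner is $(\varepsilon,\delta)$-JDP if, for all user sequences $\mathbf u,\mathbf u'$ that differ only at $k$ and all events $E$,
$$\mathbb P(\mathcal M_{-k}(\mathbf u)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M_{-k}(\mathbf u')\in E)+\delta.$$

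## 3 Minimax Regret with Outcome Rewards

### 3.1 The Cost of Outcome Rewards

In the following problem, the learner writes a word twice. Matching copies are safe but almost never informative. Different copies are informative, but a hidden test catches them half of the time.

**Parameters.** Fix positive integers $d,L,n,m$, and reals $p\in(0,1]$ and $\Delta\in(0,1/8]$. A *word* is an element of $G=(\mathbb F_2^m)^n$, so it has $n$ letters. Put $N=|G|$ and $H=2n+2$. The rewards depend on
$$\theta=(\ell_c,j_c,g_c)_{c\in[d]}\in\big([L]\times G\times[K^6]\big)^d,$$
which assigns a lane, a word and a password to each *type* $c$.

The transitions depend on a *key* $(w(x),\omega(x))$ for each *tag* $x\in[K^6]$. Here $w(x)\in G$, and $\omega(x)\in\mathbb F_2^{2n}$ has coordinates that sum to zero.

**Transitions.** With probability $1-p$, the episode stays in an idle state with no reward. Otherwise its initial state $(x,c,y,z)$ is uniform on $[K^6]\times[d]\times G\times\{0,1\}^G$. We regard $y$ as a position and $z$ as a configuration of lamps.

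1. The learner chooses a lane $\ell\in[L]$. The state becomes $s_2=(x,c,\ell,y,z,b)$, with check bit $b=0$.
2. For $t=1,\dots,2n$, let $i\in[n]$ satisfy $i\equiv t\pmod n$. The learner chooses a letter $a\in\mathbb F_2^m$, and
$$y_i\leftarrow y_i+a,\qquad b\leftarrow b+\langle w_i(x),a\rangle+\omega_t(x).$$
After the update with $t=n$, the current lamp is switched on: $z(y)\leftarrow1$.
3. At the last state $s_H$, the learner enters a password $g\in[K^6]$.

**Rewards.** Let $\phi_\theta(s)=\mathbf 1\{\ell=\ell_c\}\,z(y+j_c)$. The only nonzero mean rewards are
$$R_1=\Delta\big(1-\phi_\theta(s_2)\big),\qquad R_H=\tfrac14+\tfrac14\mathbf 1\{b=0\text{ or }g=g_c\}+\Delta\,\phi_\theta(s_H).$$
The outcome is Bernoulli with mean $R_1+R_H$.

The optimal value function turns out not to depend on the keys, so $\mathcal F$ needs only one element for each $\theta$. A negligible perturbation of the rewards removes all ties between actions. Appendix A.1 proves the following.

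**Theorem 1.** *The following bounds hold for every learner, private or not.*

*(a) Let $d\ge1$, $K\ge64d$ and $128\le C\le C'$. There is a problem with $H=O(\log K)$, $\log|\mathcal F|=O(d\log K)$, $C_{\mathsf{cov}}\le C$ and $C'_{\mathsf{cov}}\le C'$ whose worst-case regret satisfies*
$$\mathbb E\,\mathsf{Reg}\gtrsim\min\big\{K,\ \sqrt{C'dK},\ (Cd)^{1/3}K^{2/3}\big\}.$$

*(b) Let $n\ge1$ and $K\ge2^{24}$. There is a problem with $H=2n+2$, $\log|\mathcal F|=O(n+\log K)$ and $C_{\mathsf{cov}}\le5$ whose worst-case regret satisfies*
$$\mathbb E\,\mathsf{Reg}\gtrsim K^{2n/(3n+1)}.$$

In (b), $n=4$ gives $K^{8/13}$ and $n=\lceil\log_2K\rceil$ gives $K^{2/3}$. Hence no exponent below $2/3$ holds for all horizons, even with an arbitrary dependence on $H$ and $C_{\mathsf{cov}}$ and a polynomial dependence on $\log|\mathcal F|$.

**Remark 1 (Completeness does not help).** The backup of any $f\in\mathcal F$ under the reward of any $\theta$ is also independent of the keys. So the reward realizability and completeness conditions of [4] hold, with at most $|\mathcal F|$ reward functions and $|\mathcal F|^2$ comparators per layer.

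### 3.2 The Cost of Privacy

The second construction uses the same keys and passwords, with a longer hash in place of the check bit. It is given in Appendix A.2.

**Theorem 2.** *Let $d\ge1$, $K\ge64d$, $C\ge128$, $0<\varepsilon\le1$ and $\delta\le\varepsilon/(100K)$. There is a problem with $H=O(\log K)$, $\log|\mathcal F|=O(d\log K)$ and $C_{\mathsf{cov}}\le C'_{\mathsf{cov}}\le C$ on which every $(\varepsilon,\delta)$-JDP learner has worst-case regret*
$$\mathbb E\,\mathsf{Reg}\gtrsim\min\big\{K,\ \sqrt{CdK/\varepsilon}\big\}.$$
*This holds even if no final policy is released.*

**Comparison with prior work.** In an $A$-armed bandit, approximate JDP adds at most $\widetilde O(\sqrt A/\varepsilon)$ to the regret [13]. Theorem 2 shows that coverability alone admits no such additive bound.

### 3.3 A Matching Algorithm

Following [4], each $f$ predicts the outcome by
$$R^f(\tau)=\sum_h\big[f_h(s_h,a_h)-f_{h+1}(s_{h+1})\big].$$
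We have $R^f(\tau)\le f_1(s_1)\le1$, and $R^{Q^\star}=R$ on trajectories of the MDP. We normalize predictions to $[0,1]$ and define a square loss:
$$\psi_f(\tau)=\frac{1+\max\{R^f(\tau),-1\}}2,\qquad \mathcal L_{\mathcal D}(\psi)=\sum_{(\tau,r)\in\mathcal D}\Big(\psi(\tau)-\frac{1+r}2\Big)^2.$$

Data are collected by one of two *probes*. The *on-policy probe* of $f$ runs $\pi_f$. The *spliced probe* draws $h$ uniformly from $[H]$, runs $\pi_f$ for $h$ steps, and finishes with a fixed deterministic policy $\pi_{\mathrm{ref}}$. Set
$$\iota=\Big\lceil\log\frac{|\mathcal F|HK}{\delta}\Big\rceil,\quad n_1=24\iota+1,\quad n_2=20\iota+1,\quad \Gamma=32n_1n_2,\quad \beta=\frac1{8+4\log(1/\delta)}.$$

> **Algorithm 1.** *Input:* a probe, a sampling rate $q$, a batch size $B$, and $\eta>0$.
>
> Start with $\mathcal D=\varnothing$. Run at most $n_2$ phases as follows, stopping once $K$ users have been served.
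>
> 1. Draw $n_1$ functions independently with $\mathbb P(f)\propto\exp(-\mathcal L_{\mathcal D}(\psi_f)/(n_1n_2))$. Let $\widehat\psi$ be the pointwise median of their predictions. Set $\mathcal N=\mathcal I=\varnothing$ and $\widetilde\Gamma=\Gamma+\mathrm{Lap}(2)$.
> 2. Draw $f$ with $\mathbb P(f)\propto\exp(\beta S(f))$, where $S(f)=\eta\bar f-\sum_{\tau\in\mathcal I}(\psi_f-\widehat\psi)^2(\tau)$.
> 3. Charge each record in $\mathcal I$ the amount $(\psi_f-\widehat\psi)^2(\tau)$. Remove it from $\mathcal I$ if its total charge is at least $1$.
> 4. Serve $B$ users, selecting each secretly and independently with probability $q$. An unselected user runs $\pi_f$ and her data are discarded. A selected user runs the probe of $f$, and her record joins $\mathcal N$ and $\mathcal I$.
> 5. If $\mathcal L_{\mathcal N}(\widehat\psi)-\min_{f'}\mathcal L_{\mathcal N}(\psi_{f'})+\mathrm{Lap}(4)\ge\widetilde\Gamma$, add $\mathcal N$ to $\mathcal D$ and end the phase. Otherwise return to step 2.
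>
> If the phases run out, use $\pi_{\mathrm{ref}}$ for the remaining users. Return the mixture of the greedy policies drawn, weighted by batch length.

**Theorem 3.** *Let $K\ge2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Algorithm 1 is $(\varepsilon,\delta)$-JDP whenever $q\le\varepsilon/22$. There are choices of $q\le\varepsilon/22$, $B$ and $\eta$ with the following guarantees.*

*(a) Given $C\ge C_{\mathsf{cov}}$, the spliced probe achieves*
$$\mathbb E\,\mathsf{Reg}\lesssim\iota^{5/2}\Big((H^2C)^{1/3}K^{2/3}+H\sqrt{CK/\varepsilon}\Big).$$

*(b) Given $C'\ge C'_{\mathsf{cov}}$, the on-policy probe achieves*
$$\mathbb E\,\mathsf{Reg}\lesssim\iota^{5/2}\sqrt{HC'K/\varepsilon}.$$

The proof is in Appendix A.3. Taking $d=1$ in Theorems 1 and 2 gives the minimax rates.

**Corollary 4.** *Let $K\ge64$, $128\le C\le C'$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/(100K)$. Consider problems in which $H$ and $\log|\mathcal F|$ are at most a sufficiently large constant times $\log K$. Up to factors polylogarithmic in $K/\delta$, the minimax JDP regret is the smaller of $K$ and the following rate.*

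| Assumption | Rate |
|---|---|
| $C_{\mathsf{cov}}\le C$ | $C^{1/3}K^{2/3}+\sqrt{CK/\varepsilon}$ |
| $C'_{\mathsf{cov}}\le C'$ | $\sqrt{C'K/\varepsilon}$ |
| Both, with constant $\varepsilon$ | $\min\{\sqrt{C'K},\,C^{1/3}K^{2/3}\}$ |

**Remark 2 (Per-step rewards).** If per-step rewards are observed, the same algorithm attains $\widetilde O(H\sqrt{C_{\mathsf{cov}}K/\varepsilon})$; see the end of Appendix A.3. The exponent $2/3$ is therefore caused by the form of the feedback.

### 3.4 Proof Sketch

**Lower bounds.** Writing $u$ twice switches on one lamp and returns to the starting position. The two $\phi_\theta$ terms then cancel unless $u$ is the secret word. Greedy policies overlap heavily in state-action space, because the position and lamps stay almost uniform. Yet each of them says nothing about the other words.

Two different words break the cancellation, but fail the hidden test with probability $1/2$. An agent who knows $\theta$ can repair a failure with the password, so the test leaves no trace in $V^\star$ and does not enlarge $\mathcal F$. Greedy policies never fail, so the passwords do not enlarge coverability. With many words, the learner must pay for about $\Delta^{-2}$ mismatches or lose about $\Delta K$. These costs balance at $K^{2/3}$.

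For Theorem 2, informative episodes occur through a hash collision that the learner cannot influence. Such episodes can be attributed to a few lucky users, fixed in advance, so group privacy applies.

**Upper bound.** The labels are used only to maintain $\widehat\psi$, which is refreshed $O(\log|\mathcal F|)$ times. Policy draws are frequent, but each record's total influence on them is capped. We show that coverability arguments tolerate this cap. The greedy policies then have regret $\widetilde O(H\sqrt{CK/q})$, and splicing adds at most $qK$.

## 4 Concluding Remarks

**The best $K^{3/5}$ bound.** Fix $\varepsilon$ and consider bounds of the form $(C'_{\mathsf{cov}})^\gamma K^{3/5}$ times a polynomial in $C_{\mathsf{cov}}$, $H$ and $\iota$. The bound of [8] has $\gamma=3/5$. The smallest possible value is $1/5$. Necessity follows from Theorem 1(a) with $C=128$ and $C'=128K^{1/3}$. Sufficiency follows from Theorem 3 and $\min\{x,y\}\le x^{2/5}y^{3/5}$.

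**General MDPs with outcome rewards.** Prepending one random transition gives our instances a fixed initial state. By Remark 1, the $K^{3/5}$ extension suggested in [8] is thus false for general classes. Any proof for product classes must use the product structure in an essential way.

**Remaining gaps.** We have not optimized the powers of $H$ and $\log|\mathcal F|$ in Theorem 3. When both coverabilities are constrained, our bounds need not match as $\varepsilon\to0$.

## A Proof of Section 3

### A.1 Proof of Theorem 1

Use the construction of Section 3.1. Put $T=pK/d$, and assume $T\ge64$ and $LN\ge64$.

**Value functions.** We have $V_H^\star=\frac12+\Delta\phi_\theta$, whatever the value of $b$. The coordinates $(c,\ell,y,z)$ evolve without reference to $b$ or the keys. By backward induction, every $V_h^\star$ depends only on these coordinates. Hence $Q^\star=Q^\theta$ is independent of the keys, as are the backups in Remark 1.

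Suppose an episode starts at $(y_0,z_0)$, and its first and last $n$ letters spell $u$ and $v$. It ends with
$$y=y_0+u+v,\qquad b=\langle w(x),u+v\rangle,$$
and $z$ equals $z_0$ with lamp $y_0+u$ switched on. Call the episode

- a *mismatch* if $u\ne v$;
- a *hit* if $(\ell,u,v)=(\ell_c,j_c,j_c)$;
- *open* if $z_0(y_0+j_c)=0$.

If $u=v$, then
$$R(\tau)=\tfrac12+\Delta+\Delta\mathbf 1\{\text{open and hit}\}.\tag{1}$$
A wrong lane yields at most $\frac12+\Delta$. In the right lane, a hit maximizes $R_H$. Hits are therefore optimal, and
$$V_1^\star(s_1)=\tfrac12+\Delta+\Delta\mathbf 1\{\text{open}\}.\tag{2}$$

**Coverability.** The *nominal* actions for $\theta$ are the lane $\ell_c$, the letters of $j_c$ twice, and password $1$. Let $\pi_\theta$ take the nominal action whenever it maximizes $Q^\theta$, and the first maximizer otherwise. In the idle state, all these policies take the same action. Since hits are optimal, $\pi_\theta$ takes only nominal actions along its own trajectories, under every key.

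Under $\pi_\theta$, given $(x,c)$, the pair $(y,z)$ is uniform before the lamp is switched on. Afterwards it is the image of the uniform law under a map that is at most two-to-one. Its density relative to the uniform law is thus at most $2$.

At a letter step, the triple $(\ell,b,a)$ takes at most $2L2^m$ values. At the first and last steps, greedy policies use at most $L$ such combinations. From a fixed initial state they produce at most $LN$ trajectories. Consequently the policies $\pi_\theta$ satisfy
$$C_{\mathsf{cov}}\le1-p+4pL2^m,\qquad C'_{\mathsf{cov}}\le1-p+pLN.\tag{3}$$

**Reduction to an ideal interaction.** In the *ideal interaction*, each episode uses a fresh uniform key, and the test $g=g_c$ always fails. Regret is measured with the resulting mean rewards against the original $V_1^\star$, which does not depend on the passwords.

**Lemma 1.** *Let $K\ge64$, and consider the family above or the family of Appendix A.2. There is a problem with the same transitions, and one function in $\mathcal F$ for each $\theta$, such that:*

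*(i) the unique greedy policy of that function is $\pi_\theta$;*

*(ii) every learner's expected regret, averaged over uniform $\theta$ and keys, is at least its average ideal regret minus $4K^{-3}$.*

We now work in the ideal interaction. Fix a type $c$ and the parameters of the other types, and let $(\ell_c,j_c)$ be uniform. Let $D$, $I$ and $Z$ count the mismatches, hits and open episodes of type $c$.

**Cost of a mismatch.** The pads $\omega_1,\dots,\omega_{2n-1}$ are independent and uniform. So the check bits seen before the last letter is chosen are independent of $w$. Given $u$, $v$ and everything seen up to then, $w$ is uniform. A mismatch therefore ends with $b=1$ with probability $1/2$. In that case it loses at least $1/4$, since the correct password would have earned $1/4$ more in the original MDP.

By (1) and (2), the expected regret on type $c$ is at least $\mathbb EY$, where
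$$Y=\frac D8+\Delta\cdot\#\{\text{open episodes of type }c\text{ that are neither hits nor mismatches}\}.$$
Since $\Delta\le1/8$,
$$Y\ge\max\{D/8,\ \Delta(Z-I)\}.\tag{4}$$

**Information.** Choose
$$\Delta=\tfrac1{10}\min\big\{1,\ \sqrt{LN/T},\ (L/T)^{1/3}\big\}.$$
Let $\mathbb P_\theta$ be the law of the ideal interaction. Let $\mathbb P_0$ be its law when $\phi_\theta$ is replaced by $0$ on type $c$. Then $\mathbb P_0$ does not depend on $(\ell_c,j_c)$.

The two models have the same transitions. Their outcome means lie in $[1/4,3/4]$ and differ by at most $\Delta$. They differ only in episodes of type $c$ that are hits, or are mismatches in lane $\ell_c$. Each such episode contributes at most $6\Delta^2$ to the relative entropy.

Stop the interaction as soon as the number of type-$c$ mismatches exceeds $\Delta T$, before that episode's outcome is revealed. Under $\mathbb P_0$, on average over $(\ell_c,j_c)$, the expected number of hits is at most $T/(LN)$. The average number of completed mismatches in lane $\ell_c$ is at most $\Delta T/L$. By the chain rule, the stopped laws satisfy
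$$\operatorname{avg}\ \mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le6\Delta^2\Big(\frac T{LN}+\frac{\Delta T}L\Big)\le0.066.$$

The event $E=\{D\le\Delta T,\ I>T/8\}$ is determined by the stopped history. Markov's inequality gives $\operatorname{avg}\mathbb P_0(E)\le8/(LN)\le1/8$. Pinsker's and Jensen's inequalities then give
$$\operatorname{avg}\ \mathbb P_\theta(E)\le\tfrac18+\sqrt{0.033}<\tfrac38.$$

The count $Z$ is binomial with mean $T/2$, so Chebyshev's inequality gives $\mathbb P(Z<T/4)\le8/T\le1/8$. Thus, with probability at least $1/2$, either $D>\Delta T$ or $Z-I\ge T/8$. In both cases (4) gives $Y\ge\Delta T/8$.

Summing over types, the average ideal regret is at least $d\Delta T/16$. By Lemma 1, some MDP has
$$\mathbb E\,\mathsf{Reg}\ge\frac d{200}\min\big\{T,\ \sqrt{LNT},\ L^{1/3}T^{2/3}\big\}.\tag{5}$$

**Choice of parameters.** For (a), first cap $C$ and $C'$ at $128K$, which does not change the claimed minimum. Take $p=m=1$ and $L=\lfloor C/8\rfloor$. Let $N=2^n$ be the largest power of two with $LN\le C'$. Then $LN>C'/2\ge64$ and $|\mathcal F|\le(LNK^6)^d$, so (3) and (5) give the claim.

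For (b), take $d=L=1$, $m=\lceil(\log_2K)/(3n+1)\rceil$ and $p=2^{-m}$. Then $C_{\mathsf{cov}}\le5$, and
$$\tfrac12K^{3n/(3n+1)}\le T\le K^{3n/(3n+1)},\qquad N\ge K^{n/(3n+1)}\ge\max\{64,T^{1/3}\}.$$
In particular $T\ge64$, and (5) is at least $T^{2/3}/200$. Finally, $\log_2N\le n+\log_2K$. ∎

*Proof of Lemma 1.* Let $\xi=K^{-6}$. Replace each mean reward by
$$(1-\xi)R_h(s,a)+\frac\xi H\mathbf 1\{a=\pi_{\theta,h}(s)\},$$
keeping Bernoulli outcomes. The policy $\pi_\theta$ is optimal for both summands from every state. So the new optimal value function is
$$(1-\xi)Q_h^\theta(s,a)+\frac\xi H\big(H-h+\mathbf 1\{a=\pi_{\theta,h}(s)\}\big).$$
It is independent of the keys and has $\pi_\theta$ as its unique greedy policy. Let $\mathcal F$ consist of these functions. Each state value changes by a fixed affine map in each layer, so Remark 1 still holds.

Outcome means and initial values move by at most $\xi$. The laws of the whole interaction are therefore within $K\xi$ in total variation. The expected regret moves by at most $2K\xi+K^2\xi\le2K^{-3}$.

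Now draw the keys and passwords uniformly. Couple the unperturbed and ideal interactions until a tag repeats or a correct password is entered. The ideal history is independent of the passwords, so the coupling fails with probability at most $(K^2+K)/K^6$. Both regrets lie in $[0,K]$. Their expectations thus differ by at most $2K^{-3}$. ∎

### A.2 Proof of Theorem 2

Set
$$p=\min\Big\{1,\sqrt{\frac{Cd}{32\varepsilon K}}\Big\},\qquad T=\frac{pK}d\ge16,\qquad n=\lceil\log_2(100K)\rceil.$$
Let $A=2^m$ be the least power of two that is at least $\max\{2,4\varepsilon T\}$.

**Construction.** The parameter is $\theta=(j_c,g_c)_{c\in[d]}\in(\mathbb F_2^n\times[K^6])^d$. The key of a tag consists of a matrix $W\in\mathbb F_2^{m\times n}$, with columns $W_i$, and pads $\omega_1,\dots,\omega_n\in\mathbb F_2^m$ that sum to zero.

With probability $1-p$ the episode is idle. Otherwise it starts with a uniform tag $x\in[K^6]$, a uniform type $c$, and a register $b=0\in\mathbb F_2^m$. At step $i\le n$, the learner chooses a bit $u_i$, and
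$$b\leftarrow b+u_iW_i+\omega_i.$$
The last state also displays $W$, so it is $(x,c,W,b)$ with $b=Wu$. At step $H=n+1$ the learner enters $g\in[K^6]$. The only reward is
$$\mathbf 1\{Wj_c=b\text{ or }g=g_c\}.$$

Every non-idle state has optimal value $1$, so $Q^\star$ is independent of the keys. Let $\pi_\theta$ spell $j_c$, then enter $1$ if $Wj_c=b$ and $g_c$ otherwise. In the idle state it takes a fixed action. This policy is optimal from every state, and on its own trajectories it always enters $1$. From one initial state, these policies reach at most $2A$ pairs in each layer. Hence
$$C'_{\mathsf{cov}}\le1+2pA\le1+\max\{4,\,16\varepsilon p^2K/d\}\le C.$$

By Lemma 1, it suffices to study the ideal interaction. The registers seen before $u$ is complete are uniform and independent of $W$. So $W$ is uniform given $u$ and the past, and an episode with $u\ne j_c$ has expected regret $1-1/A\ge1/2$.

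Fix a type $c$ and the words of the other types, and let $j_c$ be uniform. Let $E_k$ be the event that episode $k$ has type $c$ and spells $j_c$. We bound the probability of $\bigcup_kE_k$.

**Lucky users.** Define independent auxiliary users. Those who are idle or of another type are drawn as in the ideal interaction. A user of type $c$ has a uniform tag, and uniform intermediate registers that ignore the actions. Independently, she is *lucky* with probability $1/A$.

After the word $u$, her last state is $(x,c,W^u,W^uu)$. For $u\ne j_c$, the matrix $W^u$ is uniform subject to $W^u(u+j_c)=0$ if she is lucky, and subject to $W^u(u+j_c)\ne0$ otherwise. The matrix $W^{j_c}$ is uniform. All her outcomes are $1$ if she is lucky and $0$ otherwise.

For each $u\ne j_c$, the last state and outcome have exactly their ideal joint law, independently of what was seen earlier. The auxiliary and ideal interactions therefore agree in law until the first $E_k$ occurs. In particular, $\bigcup_kE_k$ has the same probability in both.

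**Group privacy.** To *mute* a lucky user, set all her outcomes to zero. Let $\mathbb P_0$ denote the law when all lucky users are muted. Each $W^u$ is marginally uniform, and only one word is observed for each user. So the interaction under $\mathbb P_0$ is independent of $j_c$, and $\mathbb P_0(E_k)\le2^{-n}$ on average over $j_c$.

Condition on $j_c$ and on trees that include at most $1/\varepsilon$ lucky users. Mute these users one at a time. Muting user $k$ does not affect her own actions, which precede her outcome. When any other user is muted, JDP applies to $E_k$. Therefore
$$\mathbb P(E_k\mid j_c,\text{trees})\le e\,\mathbb P_0(E_k\mid j_c,\text{trees})+e\delta/\varepsilon.$$

The expected number of lucky users is $T/A\le1/(4\varepsilon)$. Markov's inequality and a union bound give
$$\mathbb P\Big(\bigcup_kE_k\Big)\le\frac14+eK\Big(2^{-n}+\frac\delta\varepsilon\Big)<0.31.$$

By Chebyshev's inequality, fewer than $T/2$ episodes have type $c$ with probability at most $4/T\le1/4$. So with probability at least $0.44$, at least $T/2$ episodes of type $c$ have $u\ne j_c$. The ideal regret on this type is at least $0.11T$. Summing over types and applying Lemma 1 gives worst-case regret at least $pK/10$. ∎

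### A.3 Proof of Theorem 3

We use two standard facts. First, for adapted $X_i\in[0,1]$, with probability at least $1-\alpha$,
$$\sum_i\mathbb E[X_i\mid\text{past}]\le2\sum_iX_i+2\log(1/\alpha).\tag{6}$$
This follows from $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and Markov's inequality.

Second, consider a threshold test with threshold noise $\mathrm{Lap}(2)$ and query noise $\mathrm{Lap}(4)$, halted at its first positive answer. Changing every query value by at most $1$ changes the probability of any answer sequence by a factor of at most $e$ [6, Theorem 3.23].

**Privacy.** Fix a user $k$, and fix the trees, selection coins and probe coins of all other users. The *transcript* consists of all functions drawn and all answers in step 5. It determines the other users' actions and the final policy. Each prefix of it also determines the other users' records and charges so far.

Let $P_0$ be the law of the transcript when user $k$ is not selected. This law does not depend on her tree. Let $P_1$ be the law when she is selected, with a fixed probe coin. The ratio $P_1/P_0$ is a product of three factors.

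*Step 1.* Her record adds an amount in $[0,1]$ to each loss. Each of the at most $n_1n_2$ draws contributes at most $e^{1/(n_1n_2)}$, for a total of at most $e$.

*Step 5.* Her record affects the test in one phase only, and changes each query by at most $1$. This factor is at most $e$.

*Step 2.* While her record $\tau$ is in $\mathcal I$, put $X(f)=(\psi_f-\widehat\psi)^2(\tau)$. Let $\mathbb E_t$ denote expectation over draw $t$ under $P_1$, given the past. This draw contributes
$$e^{-\beta X(f)}\,\mathbb E_te^{\beta X}\le\exp(2\beta\,\mathbb E_tX).$$
All other draws contribute $1$. Her total charge is at most $2$. By (6), $\sum_t\mathbb E_tX\le4+2\log(1/\delta)$ with $P_1$-probability at least $1-\delta$. In that case this factor is at most $e$.

Thus $P_1(E)\le e^3P_0(E)+\delta$ for every event $E$. Let $P$ and $P'$ be the transcript laws for two trees of user $k$, averaged over her coins. Since $P'\ge(1-q)P_0$,
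$$P(E)\le(1-q+qe^3)P_0(E)+\delta\le\Big(1+\frac{qe^3}{1-q}\Big)P'(E)+\delta\le e^\varepsilon P'(E)+\delta$$
whenever $q\le\varepsilon/22$. Averaging over the other users' coins proves JDP.

**A coverability inequality.** Write $\psi_\star=\psi_{Q^\star}$, and let $\nu_f$ be the trajectory law of the probe of $f$. For a sequence $f^1,\dots,f^T\in\mathcal F$, define
$$Y_i(\tau)=\min\Big\{1,\sum_{t>i}(\psi_{f^t}-\psi_\star)^2(\tau)\Big\},\qquad U=\sum_{i<T}\mathbb E_{\tau\sim\nu_{f^i}}Y_i(\tau).$$

**Lemma 2.** *For every sequence with $T\le K$,*
$$\sum_{t=1}^T\big(\bar f^t-J(\pi_{f^t})\big)\le\kappa_1U+\kappa_2.$$
*For the spliced probe, $\kappa_1=16H$ and $\kappa_2=HC(2+\log K)$. For the on-policy probe, $\kappa_1=4$ and $\kappa_2=1+2HC'\log(1+4HK^2)$.*

Set $B=\lceil\sqrt{\kappa_1K/(q\kappa_2)}\,\rceil$ and $\eta=qB/(4\kappa_1)$.

**Concentration.** Put $\mathcal E(\psi)=\sum_{\tau\in\mathcal N}(\psi-\psi_\star)^2(\tau)$, and let $\sigma$ be the distribution used in step 1 of the current phase. There are at most $K$ phases and $K$ batches. With probability $1-O(1/K)$, the following four statements hold throughout the run.

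**(E1)** For every $\psi\in\{\psi_f:f\in\mathcal F\}\cup\{\widehat\psi\}$,
$$\big|\mathcal L_{\mathcal N}(\psi)-\mathcal L_{\mathcal N}(\psi_\star)-\mathcal E(\psi)\big|\le\tfrac12\mathcal E(\psi)+8\iota.$$
The expression inside the absolute value is $-2\sum(\psi-\psi_\star)\zeta$, where $\zeta$ is the centered noise in the label $(1+r)/2$. The function $\psi$ is fixed at the start of the phase. By Hoeffding's lemma, $\exp(\pm2\sum(\psi-\psi_\star)\zeta-\frac12\mathcal E(\psi))$ is a supermartingale. Apply Ville's inequality and a union bound.

**(E2)** Every Laplace variable has magnitude at most $8\iota$, and every draw in step 2 has $S(f)\ge S(Q^\star)-8\iota/\beta$.

The individual failure probabilities are at most $e^{-2\iota}$ and $|\mathcal F|e^{-8\iota}$.

**(E3)** Every $\tau\in\mathcal N$ satisfies
$$\sigma\big\{f:|\psi_f-\psi_\star|(\tau)\ge|\widehat\psi-\psi_\star|(\tau)\big\}\ge\tfrac14.$$
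For a fixed $\tau$, at least half of the $n_1$ draws have error at least that of their median. Failure therefore puts half of the draws in a fixed upper tail of $\sigma$-mass below $1/4$. This has probability at most $e^{-n_1/8}$. The set $\mathcal B$ of failing trajectories thus has $\mathbb E\sum_f\nu_f(\mathcal B)\le|\mathcal F|e^{-n_1/8}$. Given the past, each record is drawn from some $\nu_f$. So a phase contains a failing record with probability at most $K|\mathcal F|e^{-n_1/8}\le K^{-2}$.

**(E4)** If the step-2 draws of a phase are $f^1,\dots,f^T$, and $\mathcal N_i$ is the set of records from its $i$th batch, then
$$qBU\le2\sum_{i<T}\sum_{\tau\in\mathcal N_i}Y_i(\tau)+8T\iota.$$
Fix a starting batch, a length $T$, and a sequence in $\mathcal F^T$ defining the $Y_i$. Apply (6) to the variables $\mathbf 1\{\text{selected}\}Y_i(\tau)$ with $\alpha=|\mathcal F|^{-T}K^{-3}$. A union bound covers the realized sequence.

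Assume (E1)–(E4) from now on.

**Number of phases.** By (E1), the statistic in step 5, before noise, lies between $\frac12\mathcal E(\widehat\psi)-8\iota$ and $\frac32\mathcal E(\widehat\psi)+16\iota$. Since $\Gamma\ge128\iota$, (E2) gives
$$\mathcal E(\widehat\psi)\ge\Gamma/2\ \text{ after a positive test},\qquad \mathcal E(\widehat\psi)\le3\Gamma\ \text{ after a negative test}.\tag{7}$$

Consider the potential
$$\Phi=\sum_f\exp\Big(-\frac{\mathcal L_{\mathcal D}(\psi_f)-\mathcal L_{\mathcal D}(\psi_\star)}{n_1n_2}\Big).$$
It starts at $|\mathcal F|$ and is always at least $1$. At a positive test, let
$$Z(f)=\sum_{\tau\in\mathcal N}\min\big\{(\psi_f-\psi_\star)^2(\tau),\ (\widehat\psi-\psi_\star)^2(\tau)\big\}.$$
We have $Z\le\mathcal E(\widehat\psi)$, and (E3) gives $\mathbb E_\sigma Z\ge\mathcal E(\widehat\psi)/4$. Hence a set of $\sigma$-mass at least $1/8$ has
$$\mathcal E(\psi_f)\ge Z(f)\ge\mathcal E(\widehat\psi)/8\ge2n_1n_2.$$
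By (E1), adding $\mathcal N$ to $\mathcal D$ multiplies $\Phi$ by at most
$$e^{8\iota/(n_1n_2)}\Big(\frac78+\frac1{8e}\Big)\le e^{-1/20}.$$
There are therefore at most $20\log|\mathcal F|<n_2$ positive tests, and the phases do not run out.

**Regret within a phase.** Let the draws be $f^1,\dots,f^T$, and let $\Lambda$ be the total charge made in the phase. By (7), $S(Q^\star)\ge\eta J^\star-3\Gamma$ at every draw. Summing (E2) gives
$$\eta\sum_t(J^\star-\bar f^t)+\Lambda\le T(3\Gamma+8\iota/\beta)=O(T\iota^2).\tag{8}$$

A record $\tau\in\mathcal N_i$ receives total charge at least $\min\{1,\sum_{t>i}(\psi_{f^t}-\widehat\psi)^2(\tau)\}$. So $Y_i(\tau)$ is at most twice its charge plus $2T(\widehat\psi-\psi_\star)^2(\tau)$. If $T>1$, the test after batch $T-1$ was negative. By (7) and (E4),
$$qBU\le4\Lambda+12T\Gamma+8T\iota.$$
Combining this with (8) and Lemma 2, and using $qB=4\kappa_1\eta$, we obtain
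$$\sum_t\big(J^\star-J(\pi_{f^t})\big)\le\kappa_2+O\Big(\frac{\kappa_1T\iota^2}{qB}\Big).$$

**Total regret.** Multiply by $B$ and sum over the at most $n_2$ phases, which contain $\lceil K/B\rceil$ batches in all. The total suboptimality of the greedy policies over the $K$ episodes is
$$O\Big(\iota^2\big[\sqrt{\kappa_1\kappa_2K/q}+\kappa_2+\kappa_1/q\big]\Big).$$
It is also at most $K$. If $\kappa_2$ or $\kappa_1/q$ exceeds $K$, then so does the square root. Otherwise both are at most the square root. The failure event adds $O(1)$ in expectation. So the expected total is $O(\iota^2\sqrt{\kappa_1\kappa_2K/q})$.

The on-policy probe costs nothing more, and $q=\varepsilon/22$ gives (b). The spliced probe adds at most $qK$, and $q=\min\{\varepsilon/22,\,(H^2C/K)^{1/3}\}$ gives (a). ∎

*Proof of Lemma 2.* Let $e_f=R^f-R$. This is the sum along the trajectory of the residuals
$$f_h(s_h,a_h)-R_h(s_h,a_h)-f_{h+1}(s_{h+1})\in[-2,1].$$
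By determinism, each residual is a function of $(s_h,a_h)$. On trajectories of $\pi_f$ we have $R^f=f_1(s_1)$. Together with the definition of $\psi_f$, this gives
$$\bar f-J(\pi_f)=\mathbb E_{\pi_f}e_f,\qquad e_f\le1,\qquad\min\{1,|e_f|\}\le2|\psi_f-\psi_\star|.\tag{9}$$

*Spliced probe.* Given a trajectory $\tau$, let $\tau^h$ keep its first $h$ actions and then follow $\pi_{\mathrm{ref}}$. Put $D_1^f=e_f(\tau^1)$ and $D_h^f=e_f(\tau^h)-e_f(\tau^{h-1})$ for $h\ge2$. The residuals of the first $h-1$ steps cancel, so $D_h^f$ depends only on $(s_h,a_h)$. Also $e_f(\tau)=\sum_hD_h^f$.

Let $\chi_{t,h}=\min\{1,|D_h^{f^t}|\}$. By (9), $e_{f^t}(\tau)\le\sum_h\chi_{t,h}$ and
$$\min\Big\{1,\sum_{t>i}\chi_{t,h}^2\Big\}\le8Y_i(\tau^h)+8Y_i(\tau^{h-1}),$$
where the last term is absent for $h=1$. Therefore the quantities $U_h=\sum_i\mathbb E_{\pi_{f^i}}\min\{1,\sum_{t>i}\chi_{t,h}^2\}$ satisfy $\sum_hU_h\le16HU$. It remains to prove
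$$\sum_t\mathbb E_{\pi_{f^t}}\chi_{t,h}\le U_h+C(2+\log K).\tag{10}$$

We adapt the burn-in argument of [16]. Fix $h$ and omit it from $\chi$ and $\mu$. Let $d_t\le C\mu$ be the occupancy measure of $\pi_{f^t}$, and define
$$\tilde d_i=d_i\,\mathbf 1\Big\{\sum_{t>i}\chi_t^2\le1\Big\},\qquad w_t=\sum_{i<t}\tilde d_i.$$
With $z$ ranging over state-action pairs,
$$U_h=\sum_t\|d_t-\tilde d_t\|_1+\sum_t\sum_zw_t(z)\chi_t(z)^2.$$
Replacing $d_t$ by $\tilde d_t$ on the left of (10) loses at most the first sum.

Now fix $z$ with $\mu(z)>0$. The times with $w_t<C\mu$ carry total $\tilde d_t$-mass at most $2C\mu$. At all other times $\tilde d_t/w_t\le1$, and
$$\tilde d_t\chi_t\le w_t\chi_t^2+\frac{\tilde d_t^{\,2}}{4w_t}\le w_t\chi_t^2+\frac{C\mu}2\log\frac{w_{t+1}}{w_t}.$$
The logarithms sum to at most $\log T$. Summing over $z$ proves (10).

*On-policy probe.* Fix $s_1$. Greedy policies reach $N\le HC_{\mathsf{cov}}(s_1)$ triples $(h,s,a)$. Let $x_t\in\{0,1\}^N$ be the incidence vector of the trajectory $\tau_t$ of $\pi_{f^t}$. Let $v_t\in[-2,1]^N$ list the residuals of $f^t$. Then $e_{f^t}(\tau_i)=\langle v_t,x_i\rangle$, and by (9),
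$$U(s_1):=\sum_i\min\Big\{1,\sum_{t>i}\langle v_t,x_i\rangle^2\Big\}\le4\sum_iY_i(\tau_i).$$

Discard each index $i$ whose inner sum exceeds $1$. It contributes $1$ to $U(s_1)$ and at most $1$ to $\sum_te_{f^t}(\tau_t)$. For a retained $t$, let $\Sigma_t=\lambda I+\sum x_ix_i^\top$, with the sum over retained $i<t$ and $\lambda=1/(4NT)$. By Cauchy–Schwarz and $e_{f^t}\le1$,
$$e_{f^t}(\tau_t)\le\min\{1,\|x_t\|_{\Sigma_t^{-1}}^2\}+\|v_t\|_{\Sigma_t}^2.$$

Since $\|x_t\|_2^2=H$, the elliptical potential lemma [1, Lemma 11] bounds the sum of the first terms by $2N\log(1+TH/(N\lambda))$. The second terms sum to at most $1$ plus the retained part of $U(s_1)$. Hence
$$\sum_te_{f^t}(\tau_t)\le U(s_1)+1+2N\log(1+4HT^2).$$
Averaging over $s_1$ completes the proof. ∎

*Proof of Remark 2.* A selected user runs $\pi_f$ and records $(h,s_h,a_h,s_{h+1},r_h)$ for a uniform $h$. Use the label $(1+r_h)/2$ and the prediction
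$$\psi_f=\tfrac12\big(1+f_h(s_h,a_h)-f_{h+1}(s_{h+1})\big).$$
In the proof for the spliced probe, let $D_h^f$ be the residual at step $h$, which equals $2(\psi_f-\psi_\star)$. Then $\sum_hU_h\le4HU$, so Lemma 2 holds with the constants of the spliced probe. The rest of the proof of Theorem 3 is unchanged. There is no splicing cost, and $q=\varepsilon/22$ gives the claim. ∎
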